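\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\TPR}{\mathrm{TPR}}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\title{Exact Limits of Classifier Safety Gates\\for Self-Improving Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When does a cap on lifetime risk force a self-improving system to stop improving? Scrivens (2026) showed that it does when the false acceptance rates are $O(n^{-p})$ and the safe and unsafe distributions have a finite R\'enyi divergence of order $\alpha>p/(p-1)$. We replace this sufficient condition by a necessary and sufficient one.

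\textbf{Exact impossibility criterion} (Theorem~\ref{thm:main}): One series decides the question for every summable risk schedule $(\delta_n)$, every moment condition on the likelihood ratio, and every number $m_n\le\infty$ of unsafe examples available to the gate. For known distributions and decreasing schedules, $D_\alpha<\infty$ forces bounded utility if and only if $\sum n^{1/(\alpha-1)}\delta_n<\infty$. If the gate must guarantee $\delta_n=n^{-p}$ from $n^s$ examples, the critical order is $\min\{s,p\}/(p-1)$, and for $p>1+s$ no overlap assumption is needed.

\textbf{Impossibility for all summable schedules} (Theorem~\ref{thm:learned}): A gate that learns from finite samples and obeys a fixed summable schedule has total utility at most $\sum\delta_n+\epsilon$ on some pair of distributions. The ROC curve of this pair can be prescribed, and may be that of perfect separation.

\textbf{Budget escape} (Theorem~\ref{thm:escape}): If only the total risk is capped, a single learned gate has unbounded utility on every pair with unbounded likelihood ratio. No gate succeeds on any other pair. We also determine the finite-horizon ceiling for a given supply of examples, within a factor of four (Theorem~\ref{thm:horizon}).
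\end{abstract}

\section{Introduction}

A self-improving system proposes changes to itself, and a safety gate decides which ones to install. Let $\FPR_n$ and $\TPR_n$ be the probabilities that the gate accepts the $n$th proposal when it is unsafe and when it is safe. Scrivens~\cite{S} asked whether a gate can meet the \textbf{dual conditions} $\sum\FPR_n<\infty$ and $\sum\TPR_n=\infty$.

The main theorem of~\cite{S} gives a negative answer under two hypotheses. The risk must obey a power law, $\FPR_n\le cn^{-p}$ with $p>1$. The safe and unsafe feature distributions must satisfy $D_\alpha(P^+\|P^-)<\infty$ for some $\alpha>p/(p-1)$. That theorem does not say whether the moment hypothesis is necessary, and it leaves out schedules such as $1/(n\ln^2n)$. It also allows the gate to know both distributions. We determine the exact moment hypothesis for each schedule, and show how it weakens, and then disappears, as the gate knows less.

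\subsection{Contributions}

\textbf{Core results:}
\begin{enumerate}[leftmargin=*]
\item \textbf{Exact criterion} (Theorem~\ref{thm:main}). A finite moment $\E_{P^+}\phi(L)$ of the likelihood ratio forces bounded utility exactly when $\sum\delta_n\phi^{-1}(\lambda A_n)<\infty$ for some $\lambda>0$. Here $A_n$ is an explicit effective step count. Theorem~1 of~\cite{S} is the sufficiency half of the case $\phi(x)=x^{\alpha-1}$, $\delta_n=cn^{-p}$, $A_n=n$.
\item \textbf{All schedules, with or without overlap} (Theorem~\ref{thm:learned}). For learned gates, a worst-case impossibility holds with neither the power law nor the divergence hypothesis, however fast the training set grows.
\item \textbf{Budget escape} (Theorem~\ref{thm:escape}). One learned gate meets the dual conditions on every pair on which they can be met. Its training set may grow arbitrarily slowly.
\end{enumerate}

\textbf{Supporting results:}
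\begin{enumerate}[resume,leftmargin=*]
\item \textbf{Non-stationary criterion} (Proposition~\ref{prop:drift}). We give the exact condition when the distributions change at every step.
\item \textbf{Finite-horizon ceiling} (Theorem~\ref{thm:horizon}). Two linear constraints describe, up to a constant factor, everything that a gate with a distribution-free risk budget can accept.
\end{enumerate}

\subsection{Related Work}

The closest work is~\cite{S}, with its empirical companion~\cite{S2}. Its main proof applies H\"older's inequality at each step. A second argument (its Theorem~4) counts the thresholds that an observation exceeds and applies Tonelli's theorem, and we use a weighted form of this counting idea. Two auxiliary statements in~\cite{S} claim more than its main theorem and need correction; see the remarks in \S\ref{sec:power} and \S\ref{sec:drift}.

\textbf{Error budgets.} Summable schedules are known as alpha-spending in online testing. Tian and Ramdas~\cite{TR} analyze their power in a Gaussian model, and Feng, Emerson and Simon~\cite{FES} discuss the loss of power when successive model updates are approved. Wu et al.~\cite{SGM} prove that a bounded likelihood ratio and summable levels give finitely many acceptances in expectation. This is the easy half of Theorem~\ref{thm:escape}, whose other half is a converse.

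\textbf{Single tests.} Change-of-measure bounds for general divergences and Orlicz norms appear in~\cite{EGI,LFG}. Our necessity proof adapts the standard duality argument for Orlicz spaces~\cite{RR}. The gate in Lemma~\ref{lem:step} is the smoothed conformal test~\cite{VGS}. The factor $e$ in that lemma, and the small perturbation of the sampling law that produces it, occur in Vovk's comparison of conformal and general distribution-free predictors~\cite{V1,V2}. We therefore regard the lemma as a tool. Power limits for conformal detection in batches are studied in~\cite{HP}, and Neyman--Pearson rates over VC classes in~\cite{KK}.

\textbf{Slow rates.} Theorem~\ref{thm:learned} uses the idea, familiar from Devroye~\cite{D}, of hiding random labels at scales that the sample cannot resolve. Here we must also preserve a whole ROC curve and bound the power by a multiple of a level that tends to zero.

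\section{Problem Setup}

\textbf{Notation.}
\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$P^+,P^-$ & Feature laws of safe and unsafe proposals\\
$L,\ R$ & Likelihood ratio and optimal ROC curve\\
$\delta_n,\ B$ & Risk allowed at step $n$, and in total\\
$m_n$ & Number of unsafe examples available at step $n$\\
$U_N$ & Utility $\sum_{n\le N}\TPR_n$, for $N\le\infty$\\
$a_n,u_n,A_n$ & Effective weight, level and step count (\S\ref{sec:dual})\\
\bottomrule
\end{tabular}
\end{center}

\subsection{System Model}

Features lie in an uncountable standard Borel space $\X$, such as $\mathbb{R}^k$. All such spaces are Borel isomorphic, so we build examples on whichever is convenient. A \emph{pair} is any two probability laws $(P^+,P^-)$ on $\X$. They may be discrete, and we do not assume $P^+\ll P^-$. Choose a $P^-$-null set $S$ carrying the singular part of $P^+$. Let $L$ be the density of the absolutely continuous part off $S$, and put $L=\infty$ on $S$.

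The \emph{ROC curve} of the pair is
\[
R(u)=\sup\Bigl\{\int g\,dP^+:\ 0\le g\le1,\ \int g\,dP^-\le u\Bigr\},\qquad u\ge0.
\]
It is concave and nondecreasing, with $R(0)=P^+(S)$ and $R(u)=1$ for $u\ge1$. We use the Neyman--Pearson lemma~\cite{LR} in the following form. If $V$ is uniform on $[0,1]$ and independent of $X$, then the score
\begin{equation}\label{eq:score}
T(X,V)=P^-\{y:L(y)>L(X)\}+V\,P^-\{y:L(y)=L(X)\}
\end{equation}
is uniform when $X\sim P^-$, and has distribution function $R$ when $X\sim P^+$. In particular the supremum defining $R$ is attained.

A \emph{gauge} is an increasing bijection $\phi$ of $[0,\infty)$, extended by $\phi(\infty)=\infty$. We measure separation by
\[
I_\phi=\E_{P^+}\phi(L).
\]
For $\phi(x)=x^{\alpha-1}$ with $\alpha>1$, this equals $\exp((\alpha-1)D_\alpha(P^+\|P^-))$. For $\phi(x)=\ln(1+x)$, it is finite exactly when $\mathrm{KL}(P^+\|P^-)$ is finite.

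\subsection{Classification Gates}

Fix a \emph{supply} $m_n\in\{0,1,\dots,\infty\}$. At step $n$, a gate accepts a fresh proposal with feature $x$ with probability
\[
g_n(x;Y_1,\dots,Y_{m_n},Z_n)\in[0,1].
\]
The $Y_i$ are independent examples from $P^-$. The side information $Z_n$ is independent of them, and its law does not depend on $P^-$. It may contain a random seed, safe examples, or $P^+$ itself. The value $m_n=\infty$ means that the gate is given $P^-$. Write $\bar g_n(x)$ for the average of $g_n$ over the examples and $Z_n$. Then
\[
\FPR_n=\int\bar g_n\,dP^-,\qquad \TPR_n=\int\bar g_n\,dP^+.
\]
A gate is \emph{learned} if every $m_n$ is finite and $Z_n$ consists of a random seed and the first $m_n$ terms of an independent sample from $P^+$.

\subsection{The Dual Conditions}\label{sec:dual}

There are two natural ways to guarantee bounded risk.

\begin{definition}
A \emph{schedule} is a summable sequence $\delta_n\in(0,1]$. A gate \emph{obeys the schedule} if $\FPR_n\le\delta_n$ for all $n$ and all pairs. It \emph{has budget} $B>0$ if $\sum_n\FPR_n\le B$ for all pairs.
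\end{definition}

For a given pair, let $U^*$ be the supremum of $U_\infty$ over the gates that obey the schedule. A gate may be designed for this pair, but its risk guarantee must also hold for the others. When $m_n\equiv\infty$ this costs nothing, since the gate can reject everything when given a different $P^-$. Thus $m_n\equiv\infty$ is the setting of~\cite{S}, with randomized classifiers allowed.

Put
\[
a_n=\min\{1,(m_n+1)\delta_n\},\qquad
u_n=\frac{\delta_n}{a_n}=\max\Bigl\{\delta_n,\frac1{m_n+1}\Bigr\},\qquad
A_n=\sum_{j\preceq n}a_j,
\]
where $j\preceq n$ means that either $u_j>u_n$, or $u_j=u_n$ and $j\le n$. This is a total order, and $A_n\le u_n^{-1}\sum_j\delta_j<\infty$. In the usual case of nonincreasing $\delta_n$ and nondecreasing $m_n$, we simply have $A_n=a_1+\dots+a_n$. If also $m_n\equiv\infty$, then $A_n=n$.

\section{The Classification Impossibility}

\subsection{The Exact Criterion (Theorem~\ref{thm:main})}

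\begin{theorem}[Exact Safety--Utility Criterion]\label{thm:main}
For every schedule, supply and gauge $\phi$, the following are equivalent.
\begin{enumerate}[(a)]
\item $U^*<\infty$ for every pair with $I_\phi<\infty$.
\item $\sum_n\delta_n\,\phi^{-1}(\lambda A_n)<\infty$ for some $\lambda>0$.
\end{enumerate}
For every pair and every $\lambda>0$,
\begin{equation}\label{eq:main}
\boxed{\,U^*\le\sum_n\delta_n\,\phi^{-1}(\lambda A_n)+\frac{e}{\lambda}\,I_\phi\,}
\end{equation}
If (b) fails, there are pairs with $U^*=\infty$ and $I_\phi\le\phi(1)+\eta$ for arbitrarily small $\eta>0$. Finally, $U^*<\infty$ for all pairs, with no overlap assumption, if and only if $\sum_n a_n<\infty$.
\end{theorem}

Note that $\phi(1)$ is the value of $I_\phi$ when $P^+=P^-$. We first determine what can be achieved in one step.

\begin{lemma}[One Step]\label{lem:step}
Fix a pair. Every gate obeying the schedule has $\bar g_n\le ea_n$ and $\TPR_n\le ea_nR(u_n)$. Some gate obeying the schedule has $\TPR_n\ge\frac12a_nR(u_n)$ for all $n$. Hence
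\begin{equation}\label{eq:pair}
\tfrac12\sum_na_nR(u_n)\le U^*\le e\sum_na_nR(u_n).
\end{equation}
\end{lemma}

\begin{proof}
If $m_n=\infty$, then $a_n=1$, $u_n=\delta_n$, and the claims follow from the definition of $R$. Suppose $m=m_n$ is finite, and drop the index from $a,u,\delta$.

\textbf{Step~1 (Upper bound).} Fix $x\in\X$. Let $Q$ be the mixture that equals $x$ with probability $\epsilon$ and follows $P^-$ otherwise. Under the pair $(P^+,Q)$, consider the event that the unsafe proposal comes from the first component and all $m$ examples come from the second. It gives
\begin{equation}\label{eq:contam}
\FPR_n(P^+,Q)\ge\epsilon(1-\epsilon)^{m_n}\,\bar g_n(x),
\end{equation}
where $\bar g_n$ refers to the original pair. Take $\epsilon=1/(m+1)$, so that $(1-\epsilon)^m\ge1/e$. Then $\bar g_n(x)\le e(m+1)\delta$. Since also $\bar g_n\le1$, we get $\bar g_n\le ea$. So $\bar g_n/(ea)$ is a test of level at most $u$, and $\TPR_n\le eaR(u)$.

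\textbf{Step~2 (A valid gate).} Apply the score~\eqref{eq:score} of the given pair to the proposal and the $m$ examples, with independent seeds, to get $T_0,T_1,\dots,T_m$. Let $\nu_j=\#\{i\ne j:T_i\le T_j\}$. Accept with probability $\psi(\nu_0)$, where
\[
\psi(\nu)=\min\{1,((m+1)\delta-\nu)_+\}.
\]
For an unsafe proposal the scores are exchangeable, whatever the true unsafe law is. The $r$th smallest of the $\nu_j$ is at least $r-1$, and $\psi$ is nonincreasing. Therefore
\[
(m+1)\FPR_n=\E\sum_{j=0}^m\psi(\nu_j)\le\sum_{r=0}^m\psi(r)=(m+1)\delta.
\]

\textbf{Step~3 (Its power).} Let $\kappa=(m+1)u\ge1$. We claim that $\psi(\nu)\ge a(1-\nu/\kappa)$ for integers $\nu\ge0$. If $(m+1)\delta\ge1$, then $a=1$ and $\psi(\nu)=\min\{1,(\kappa-\nu)_+\}$. Otherwise $\kappa=1$ and $\psi(\nu)=a\one\{\nu=0\}$. The claim holds in both cases. Under the given pair, $\E[\nu_0\mid T_0]=mT_0$. Since $\psi\ge0$, it follows that $\E[\psi(\nu_0)\mid T_0]\ge a(1-T_0/u)_+$. Thus, by concavity of $R$,
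\[
\TPR_n\ge\frac au\int_0^uR(t)\,dt\ge\frac a2R(u).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step~1 (Sufficiency).} Let a gate obey the schedule. Splitting at $L=t$ and using $\bar g_n\le ea_n$ gives
\begin{equation}\label{eq:split}
\TPR_n\le t\,\delta_n+ea_nP^+(L>t)\qquad(t>0).
\end{equation}
Choose $t=\phi^{-1}(\lambda A_n)$ and sum over $n$. By Tonelli's theorem,
\[
U_\infty\le\sum_n\delta_n\phi^{-1}(\lambda A_n)+e\,\E_{P^+}\sum_na_n\one\{A_n<\phi(L)/\lambda\}.
\]
For every $y\ge0$ we have $\sum_na_n\one\{A_n<y\}\le y$. Indeed, a finite set of contributing indices with $\preceq$-largest element $n$ has total weight at most $A_n<y$. This proves~\eqref{eq:main}, so (b) implies (a).

\textbf{Step~2 (The counting function).} Suppose (b) fails. On $(0,1)$ with Lebesgue measure, define
\[
K(t)=\sum_na_n\one\{t<u_n\}.
\]
Then $\int K=\sum\delta_n<\infty$, and $K(t)\ge A_n$ for $t<u_n$. Hence, for every $\lambda>0$,
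\begin{equation}\label{eq:div}
\int K\,\phi^{-1}(\lambda K)=\sum_na_n\int_0^{u_n}\phi^{-1}(\lambda K)\ge\sum_n\delta_n\phi^{-1}(\lambda A_n)=\infty.
\end{equation}

\textbf{Step~3 (One function for all $\lambda$).} For $k\ge1$ let $v_k=\phi^{-1}(4^{-k}K)$. By~\eqref{eq:div} and monotone convergence, there is a finite $\tau_k$ such that
\[
c_k=4^{-k}\int K\min\{v_k,\tau_k\}\in[1,\infty).
\]
Put $h_k=\min\{v_k,\tau_k\}/c_k$. Then $\int h_kK=4^k$. Also $h_k\le v_k$, so $\phi(h_k)\le4^{-k}K$ and $\int h_k\phi(h_k)\le1$. Let $h=\sup_k2^{-k}h_k$. We have $h\phi(h)\le\sum_k2^{-k}h_k\phi(h_k)$, and $\int hK\ge2^k$ for all $k$. Therefore
\[
\int h\,\phi(h)\le1,\qquad\int hK=\infty.
\]

\textbf{Step~4 (The pair).} Since $h\le1+h\phi(h)/\phi(1)$, we have $\int h\le1+1/\phi(1)$. Fix any $0<\eta<(1+1/\phi(1))^{-1}$. By continuity there is $b\in(0,1]$ such that $\ell=\max\{b,\eta h\}$ has integral one. Let $P^-$ be uniform on $(0,1)$ and let $P^+$ have density $\ell$. Then $I_\phi=\int\ell\phi(\ell)\le\phi(1)+\eta$, whereas
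\[
\sum_na_nR(u_n)\ge\sum_na_n\int_0^{u_n}\ell=\int\ell K\ge\eta\int hK=\infty.
\]
The gate of Lemma~\ref{lem:step} has $U_\infty=\infty$ on this pair, so (a) fails.

\textbf{Step~5 (No overlap assumption).} By~\eqref{eq:pair}, $U^*\le e\sum a_n$ for every pair. A mutually singular pair has $R\equiv1$, and so $U^*\ge\frac12\sum a_n$.
\end{proof}

\subsection{Sharp Thresholds (Corollary~\ref{cor:power})}\label{sec:power}

In the setting of~\cite{S}, with $m_n\equiv\infty$ and a nonincreasing schedule, Theorem~\ref{thm:main} reads as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
Hypothesis & Gauge $\phi(x)$ & Forces bounded utility if and only if\\
\midrule
$\mathrm{KL}(P^+\|P^-)<\infty$ & $\ln(1+x)$ & $\delta_n=O(e^{-\lambda n})$ for some $\lambda>0$\\
$D_\alpha(P^+\|P^-)<\infty$ & $x^{\alpha-1}$ & $\sum n^{1/(\alpha-1)}\delta_n<\infty$\\
$\E_{P^+}\exp(L^\kappa)<\infty$, $\kappa>0$ & $\exp(x^\kappa)-1$ & $\sum(\ln n)^{1/\kappa}\delta_n<\infty$\\
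\bottomrule
\end{tabular}
\end{center}

The last row treats the schedule $\delta_n\asymp1/(n\ln^2n)$ left out of~\cite{S}: the threshold is $\kappa>1$. The middle row is strictly weaker than the condition $\sum\delta_n^{1-1/\alpha}<\infty$ that H\"older's inequality requires. For example, take $\alpha=2$ and $\delta_n\asymp(n\ln n)^{-2}$. For power laws we obtain the following thresholds at every sample size.

\begin{corollary}[Power Laws]\label{cor:power}
Let $\delta_n=\min\{1,cn^{-p}\}$ with $c>0$ and $p>1$. Let $m_n=\lfloor n^s\rfloor$ with $0\le s\le\infty$, where $s=\infty$ means $m_n\equiv\infty$.
\begin{enumerate}[(i)]
\item If $p>1+s$, then $U^*<\infty$ for every pair.
\item If $p=1+s$, then $U^*<\infty$ whenever $\mathrm{KL}(P^+\|P^-)<\infty$, but not for every pair.
\item If $p<1+s$, put $\alpha_c=\min\{s,p\}/(p-1)>1$. The hypothesis $D_\alpha<\infty$ forces $U^*<\infty$ if and only if $\alpha>\alpha_c$. For $\gamma\ge0$, the hypothesis
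\[
\E_{P^+}\bigl[L^{\alpha_c-1}\ln^\gamma(e+L)\bigr]<\infty
\]
forces $U^*<\infty$ if and only if $\gamma>\alpha_c-1$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $a_n\asymp n^{\min\{s,p\}-p}$, which is summable in case (i). In case (ii), $A_n\asymp\ln n$ is unbounded, and $\sum\delta_ne^{\lambda A_n}$ converges for small $\lambda$. In case (iii), $A_n\asymp n^{(p-1)(\alpha_c-1)}$. The gauge $x^{\alpha-1}\ln^\gamma(e+x)$ has inverse of order $(y/\ln^\gamma y)^{1/(\alpha-1)}$ as $y\to\infty$. So for every $\lambda$ the terms of the series in (b) have order
\[
n^{-p+(p-1)(\alpha_c-1)/(\alpha-1)}(\ln n)^{-\gamma/(\alpha-1)}.
\]
They are summable exactly when $\alpha>\alpha_c$, or $\alpha=\alpha_c$ and $\gamma>\alpha_c-1$.
\end{proof}

For $\delta_n=n^{-2}$, the main theorem of~\cite{S} needs $D_\alpha<\infty$ for some $\alpha>2$. With known distributions, $\E_{P^+}[L\ln^\gamma(e+L)]<\infty$ for some $\gamma>1$ is enough, and $\gamma=1$ is not. With one new unsafe example per step, finite KL divergence is enough.

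\begin{remark}
Theorem~4 of~\cite{S} asserts bounded utility for every $p>1$ as soon as $D_\alpha<\infty$ for some $\alpha>1$. This needs the restriction $\alpha>p/(p-1)$. For a direct counterexample, let $P^-$ be uniform on $(0,1)$ and let $P^+$ have distribution function $t^{1/p}$. Then $D_\alpha<\infty$ for $1<\alpha<p/(p-1)$, but $R(n^{-p})=1/n$.
\end{remark}

\subsection{Non-Stationary Distributions (Proposition~\ref{prop:drift})}\label{sec:drift}

Suppose step $n$ has its own pair $(P_n^+,P_n^-)$, and its $m_n$ examples come from $P_n^-$. Let $\chi$ be the inverse of $x\mapsto x\phi(x)$.

\begin{proposition}[Non-Stationary Criterion]\label{prop:drift}
Every gate obeying the schedule has $U_\infty<\infty$ on every sequence of pairs with $\sup_nI_\phi(P_n^+,P_n^-)<\infty$ if and only if $\sum_n\delta_n\chi(1/u_n)<\infty$.
\end{proposition}

\begin{proof}
Put $t_n=\chi(1/u_n)$, so that $a_n/\phi(t_n)=\delta_nt_n$. If all the moments are at most $I$, then~\eqref{eq:split} and Markov's inequality give $\TPR_n\le(1+eI)\delta_nt_n$.

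Conversely, $h_n=t_n\one_{(0,u_n)}$ satisfies $\int h_n\phi(h_n)=1$. Normalize each $h_n$ as in Step~4 above, with the same $\eta$. The resulting pairs have $I_\phi\le\phi(1)+\eta$, and Lemma~\ref{lem:step} gives a gate with $\TPR_n\ge\eta\delta_nt_n/2$.
\end{proof}

\begin{remark}
For R\'enyi divergence and $m_n\equiv\infty$, the series is $\sum\delta_n^{1-1/\alpha}$. So the stepwise H\"older argument gives the exact condition when the pair changes, though not when it is fixed. In particular, summability of $\delta_n$ alone does not suffice, contrary to the statement of Proposition~C.2 in~\cite{S}.
\end{remark}

\subsection{Learned Gates Under Any Schedule (Theorem~\ref{thm:learned})}

The gate of Lemma~\ref{lem:step} has the correct score built in. If one gate must serve all pairs with a given ROC curve, no schedule and no degree of separation is enough.

\begin{theorem}[Impossibility for Learned Gates]\label{thm:learned}
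Fix a finite supply $(m_n)$, a number $\epsilon>0$, and any ROC curve $R$, possibly $R\equiv1$.
\begin{enumerate}[(i)]
\item For every schedule and every learned gate obeying it, some pair with ROC curve $R$ has
\[
\sum_n\TPR_n\le\sum_n\delta_n+\epsilon.
\]
\item Let $1\le G_1\le G_2\le\cdots$ tend to infinity. For every learned gate with budget $B$, some pair with ROC curve $R$ has $U_N\le(B+\epsilon)G_N$ for all $N$.
\end{enumerate}
\end{theorem}

Part (i) is sharp, because ignoring the proposal and accepting with probability $\delta_n$ gives utility $\sum\delta_n$.

\begin{proof}
\textbf{Step~1 (A random pair).} Let $J_n\ge0$ be integers tending to infinity, to be chosen in Step~3. For each $j\ge1$ the set $\{n:J_n<j\}$ is finite. Choose an integer $M_j\ge1$ with
\[
\frac1{M_j}\sum_{n:J_n<j}m_n\le\epsilon\,2^{-j-1}.
\]
Then the numbers $\epsilon_n=m_n\sum_{j>J_n}1/M_j$ have sum at most $\epsilon/2$.

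Identify $\X$ with $\prod_{j\ge1}(\{1,\dots,M_j\}\times\{0,1\})$, and let $P^-$ be the uniform product law. Draw a key $\sigma$ of independent fair bits $\sigma_j(i)$, for $j\ge1$ and $i\le M_j$. To sample from $P_\sigma^+$, draw $T\in[0,1)$ with distribution function $R$ and let $d_1,d_2,\dots$ be its binary digits. Draw independent uniform indices $i_j\le M_j$, and output
\[
(i_j,z_j)_{j\ge1},\qquad z_j=d_j\oplus\sigma_j(i_j).
\]
The same recipe with uniform $T$ produces $P^-$. For a fixed key, the output determines $T$ and the indices, and the indices are independent of $T$ with the same law in both cases. So $(P_\sigma^+,P^-)$ has the ROC curve of the law of $T$ against the uniform law. Since $R$ is concave, the optimal tests accept when $T\le u$, and this curve is $R$.

\textbf{Step~2 (What the data reveal).} Average over the key. Let $\mathcal D$ be the gate's data and seed at step $n$, and let $X=(i_j,z_j)_j$ be a fresh safe proposal. Let $F$ be the event that, for every $j>J_n$, the index $i_j$ differs from the $j$th index of each safe example. A union bound gives $\Pr(F^c)\le\epsilon_n$.

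The indices of $X$ are uniform and independent of $\mathcal D$. Condition on these indices and on $\mathcal D$, and suppose $F$ holds. The key bits $\sigma_j(i_j)$ with $j>J_n$ were not used to generate $\mathcal D$. They are still independent fair bits, independent of the digits of the proposal. Hence $(z_j)_{j>J_n}$ is conditionally uniform. Bound $g_n(X;\mathcal D)$ by its sum over all $2^{J_n}$ values of $(z_j)_{j\le J_n}$. Taking expectations gives
\[
\E[g_n(X;\mathcal D)\one_F]\le2^{J_n}\,\E\int g_n(x;\mathcal D)\,dP^-(x).
\]
Therefore
\begin{equation}\label{eq:key}
\E_\sigma\TPR_n\le2^{J_n}\,\E_\sigma\FPR_n+\epsilon_n.
\end{equation}

\textbf{Step~3 (Choice of scales).} For (i), choose $n_1<n_2<\cdots$ with $\sum_{n\ge n_j}\delta_n\le\epsilon4^{-j}/2$, and let $J_n=\#\{j:n_j\le n\}$. Then $\sum2^{J_n}\delta_n\le\sum\delta_n+\epsilon/2$. Summing~\eqref{eq:key} gives $\E_\sigma U_\infty\le\sum\delta_n+\epsilon$, so some key satisfies this bound.

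For (ii), let $J_n=\lfloor\log_2G_n\rfloor$. Divide~\eqref{eq:key} by $G_n$ and sum. Some key then has $\sum_n\TPR_n/G_n\le B+\epsilon$. As $G_n$ is nondecreasing, $U_N\le(B+\epsilon)G_N$ for all $N$.
\end{proof}

The law $P^-$ does not depend on the key, so the proof also applies to a gate that is told $P^-$ and must learn only $P^+$.

\section{The Budget Escape}

\subsection{Statement (Theorem~\ref{thm:escape})}

A schedule fixes in advance when the risk is spent, and Theorem~\ref{thm:learned}(i) hides the signal until almost none is left. A gate with a budget can wait.

\begin{theorem}[Budget Escape]\label{thm:escape}
Let $B>0$, and let the finite supply $m_n$ tend to infinity. There is a single learned gate with budget $B$ such that, for every pair, the following are equivalent.
\begin{enumerate}[(a)]
\item This gate has $\sum\TPR_n=\infty$.
\item Some gate meets the dual conditions on this pair.
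\item There is no finite constant $C$ with $P^+\le CP^-$.
\end{enumerate}
\end{theorem}

Condition (c) says that $L$ is unbounded. It holds, for instance, for any two Gaussians with the same covariance and different means.

\subsection{Construction: Certify, Then Spend}

We may assume that $B\le1$. We may also assume that $m_n$ is nondecreasing, by using only $\inf_{i\ge n}m_i$ examples. Let $\mathcal C$ be a countable algebra generating the Borel sets of $\X$. Fix a list $(C_j,r_j)_{j\ge1}$ in which every element of $\mathcal C\times\{1,2,\dots\}$ appears infinitely often. Put $b_k=B2^{-k-1}$.

The gate keeps a counter $k$, initially $1$, and runs trials $j=1,2,\dots$ in order.
\begin{enumerate}
\item Put $\gamma=b_k/(4r_j)$. Reject all proposals until $\lceil\ln(4r_j/b_j)/(2\gamma^2)\rceil$ unused examples of each class are available. Use that many to form the empirical frequencies $\hat p^+$ and $\hat p^-$ of $C_j$.
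\item The trial \emph{passes} if $\hat p^+\ge2/r_j$ and $\hat p^-\le b_k/(2r_j)$. In that case, accept exactly the proposals in $C_j$ for the next $r_j$ steps, and then increase $k$ by one.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:escape}]
Every trial ends, because $m_n\to\infty$. Call trial $j$ \emph{accurate} if both frequencies are within $\gamma$ of their means. By Hoeffding's inequality, given the earlier trials, it is inaccurate with probability at most $b_j/r_j$. By construction,
\[
\sum_n\FPR_n=\E\sum_{j\text{ passes}}r_jP^-(C_j),\qquad
\sum_n\TPR_n=\E\sum_{j\text{ passes}}r_jP^+(C_j).
\]

\textbf{Step~1 (Risk).} An accurate trial that passes with counter $k$ has $r_jP^-(C_j)\le b_k$. At most one trial passes for each $k$, so these trials contribute at most $B/2$. Inaccurate trials contribute at most $\sum_jr_j(b_j/r_j)=B/2$ in expectation. So the gate has budget $B$, and (a) implies (b). If $P^+\le CP^-$, then every gate has $\TPR_n\le C\,\FPR_n$. So (b) implies (c).

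\textbf{Step~2 (Good sets exist).} Assume (c) and fix $k$. Some Borel set $E$ has $P^+(E)>(16/b_k)P^-(E)$. Sets in $\mathcal C$ approximate $E$ in $(P^++P^-)$-measure, so we may take $E\in\mathcal C$. Let $r=\lceil3/P^+(E)\rceil\le4/P^+(E)$. Then $P^+(E)\ge3/r$ and $P^-(E)\le b_k/(4r)$. Every accurate trial of $(E,r)$ with counter $k$ therefore passes.

\textbf{Step~3 (Utility).} By the Borel--Cantelli lemma, almost surely only finitely many trials are inaccurate. Since $(E,r)$ is tried infinitely often, the counter cannot stay at $k$ forever. Thus infinitely many accurate trials pass, almost surely. Each has $r_jP^+(C_j)\ge2-b_k/4\ge1$, which proves (a).
\end{proof}

By Theorem~\ref{thm:learned}(ii), no learned gate with a budget can add a guaranteed rate of divergence, even for a known ROC curve.

\section{The Separation Principle (Proposition~\ref{prop:sep})}

\begin{proposition}[Schedules, Budgets and Sound Gates]\label{prop:sep}
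Fix a ROC curve $R$, a budget $B>0$ and a finite supply $m_n\to\infty$.
\begin{enumerate}[(i)]
\item If $R(u)/u$ is bounded on $(0,1]$, no gate meets the dual conditions on any pair with curve $R$.
\item If $R(u)/u$ is unbounded, one learned gate with budget $B$ meets them on all such pairs. No learned gate obeying a schedule does so.
\item A pair with curve $R$ admits a test with $\FPR=0<\TPR$ if and only if $R(0)>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
The inequality $R(u)\le Cu$ holds for all $u>0$ exactly when $P^+\le CP^-$. So (i) and (ii) follow from Theorems~\ref{thm:learned} and~\ref{thm:escape}. Part (iii) is the definition of $R(0)$.
\end{proof}

The Lipschitz ball verifier of~\cite{S} is itself a test, applied to the full parameter vector. By (iii), the safe and unsafe laws of that vector have $R(0)>0$. Its advantage over a classifier of overlapping features thus comes from what it observes. In (ii), by contrast, the two gates observe the same data.

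\section{Finite-Horizon Analysis}

\subsection{The Ceiling with Finitely Many Examples (Theorem~\ref{thm:horizon})}

For known distributions, the largest utility in $N$ steps with budget $B$ is $NR(B/N)$~\cite[Theorem~5]{S}. Now let $1\le m_1\le m_2\le\cdots$ be finite, and define the \emph{effective horizon} by
\[
H_0=0,\qquad H_N=\min\{H_{N-1}+1,\ Bm_N\}.
\]
For a given pair, a \emph{plan} is a sequence of measurable functions $w_n:\X\to[0,1]$ whose partial sums $W_N=\sum_{n\le N}w_n$ satisfy
\[
\int W_N\,dP^-\le B\quad\text{and}\quad W_N\le Bm_N\qquad\text{for all }N.
\]

\begin{theorem}[Finite-Sample Ceiling]\label{thm:horizon}
Fix a pair.
\begin{enumerate}[(i)]
\item If a gate has budget $B$, then $(\bar g_n/4)$ is a plan.
\item For every plan, some gate with budget $B$ has $\bar g_n\ge w_n/4$ for all $n$.
\item The supremum of $U_N$ over gates with budget $B$ lies between $\frac14H_NR(B/H_N)$ and $4H_NR(B/H_N)$.
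\item Some gate with budget $B$ has $\liminf U_N/N>0$ if and only if $R(0)>0$ and $\liminf m_n/n>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The integral constraint follows from the budget. Sum~\eqref{eq:contam} over $n\le N$ with $\epsilon=1/(2m_N)$. Since $(1-\epsilon)^{m_n}\ge1/2$, this gives $\sum_{n\le N}\bar g_n(x)\le4Bm_N$ for every $x$.

(ii) Let each unsafe example discount the plan:
\[
g_n(x;Y_1,\dots,Y_{m_n})=\frac{w_n(x)}2\prod_{i=1}^{m_n}\Bigl(1-\frac{W_n(Y_i)}{2Bm_n}\Bigr)\in[0,1].
\]
For an arbitrary unsafe law $Q$, put $q_n=\frac12\int W_n\,dQ$ and $q_0=0$. By independence,
\[
\FPR_n=(q_n-q_{n-1})\Bigl(1-\frac{q_n}{Bm_n}\Bigr)^{m_n}\le(q_n-q_{n-1})e^{-q_n/B}\le\int_{q_{n-1}}^{q_n}e^{-q/B}\,dq.
\]
The total is at most $B$, for every $Q$. For $Q=P^-$ we have $q_n\le B/2$. Bernoulli's inequality then shows that the product has mean at least $1-q_n/B\ge1/2$.

(iii) By induction, every plan has $W_N\le H_N$. So $W_N/H_N$ is a test of level at most $B/H_N$, and $\int W_N\,dP^+\le H_NR(B/H_N)$. The increments of $H_n$ lie in $[0,1]$. Hence equality is attained by the plan $w_n=(H_n-H_{n-1})g\,\one\{n\le N\}$, where $g$ is an optimal test of level $B/H_N$. Now apply (i) and (ii).

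(iv) By (iii) and concavity, $U_N\le4\min\{Bm_N,\,NR(B/N)\}$. As $R(B/N)\to R(0)$, both conditions are necessary. Conversely, suppose $m_n\ge cn$ for all $n$, with $c>0$. Then $H_N\ge\min\{1,Bc\}N$ by induction. Applying (ii) to the plan $w_n=(H_n-H_{n-1})\one_S$ gives $U_N\ge R(0)H_N/4$.
\end{proof}

\section{Discussion}

\subsection{Implications for Safety Gates}

A schedule and a budget give the same bound on lifetime risk, but they allow very different utility. With $m_n=n$, a schedule $\delta_n=cn^{-3}$ has bounded utility even on perfectly separated distributions (Corollary~\ref{cor:power}). A budget allows linear utility on the same distributions from the same examples (Theorem~\ref{thm:horizon}).

Theorem~\ref{thm:horizon} also applies to a verifier that relies on an estimated Lipschitz constant. Use its certified ball in place of $S$ in the last plan above. If the certificate is correct, the gate retains a constant fraction of the verifier's utility when $m_n\ge cn$. If it is wrong, the total risk is still at most $B$, because the risk calculation in (ii) holds for every unsafe law.

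\subsection{Limits of These Results}

\begin{enumerate}[leftmargin=*]
\item \textbf{Restricted models.} The bounds for finite $m_n$ concern gates whose guarantee holds for all unsafe laws. A gate that trusts a parametric model is subject only to the bounds for $m_n\equiv\infty$.
\item \textbf{Worst-case pairs.} The pairs in Theorem~\ref{thm:learned} are irregular. That theorem does not exclude success on a structured family.
\item \textbf{Fresh proposals.} Given its class, each proposal is independent of the gate's data. We do not model a proposer that adapts its features to that data.
\item \textbf{Efficiency.} The gate of Theorem~\ref{thm:escape} may wait a very long time between acceptances. We have not optimized the constants in Lemma~\ref{lem:step} or Theorem~\ref{thm:horizon}; they do not affect any of the equivalences.
\end{enumerate}

\section{Conclusion}

The series $\sum\delta_n\phi^{-1}(\lambda A_n)$ decides whether a moment condition and a risk schedule together force bounded utility. For learned gates, every fixed summable schedule fails on some pair with any prescribed ROC curve. Under a total budget, one learned gate meets the dual conditions exactly when the likelihood ratio is unbounded.

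\end{document}
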